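\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\cp}{\mathbf{R}}
\newcommand{\cs}{\mathbf{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\hd}[2]{(#1\rightsquigarrow #2)}
\newcommand{\f}[1]{\mathit{#1}}

\title{Iterated Communication Pattern Logic:\\ Axiomatization and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of communication pattern logic describes a bounded number of rounds in which agents pass on everything they know over unreliable links. We extend the logic with common distributed knowledge and with fixpoints over rounds, under one restriction: no fixpoint variable occurs free below an epistemic modality. The Kleene star over communication patterns is then definable, and may be nested freely with knowledge. We give a finitary axiomatization that is sound and complete on epistemic models and on pure simplicial models, and we prove the finite model property. For a fixed set of agents, each with a local variable, satisfiability and model checking are elementary for at most two agents and \Tower-complete for three or more. The lower bound uses one star and no common knowledge, and from five agents on it holds for a single fixed pattern. If the restriction on fixpoint variables is dropped, the validities for three or more agents are not recursively enumerable.
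\end{abstract}

\section{Introduction}

Several dynamic epistemic logics describe communication by saying who hears whom, leaving the content of the messages implicit. {\AA}gotnes and W\'ang \cite{AW} let one group pool its knowledge. Baltag and Smets \cite{BS} allow agents to read each other's information in arbitrary ways, and study \emph{common distributed knowledge} in order to describe what becomes common knowledge as a result. Casta\~neda, van Ditmarsch, Rosenblueth and Vel\'azquez \cite{CPL} consider a set of possible communication graphs, a \emph{communication pattern}, of which each agent observes only her incoming edges. Their main result is a complete axiomatization of the logic of patterns and distributed knowledge, for Kripke models and for simplicial complexes. Shi \cite{Shi} has since given reduction axioms for arbitrary reading events and for all nested combinations of common and distributed knowledge.

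In these logics a formula looks a bounded number of rounds ahead. The usual questions about a distributed system have no such bound. One asks whether something is eventually known, or whether it never becomes common knowledge.

\begin{example}\label{ex.intro}
Anne knows whether $p_a$. In every round she writes to Bill, and she is never told whether the letter arrived. This is the pattern $\cp=\{I,R^{ab}\}$, where nothing is delivered in $I$ and Bill hears Anne in $R^{ab}$. Let $C$ stand for their common knowledge. However often she writes, $p_a$ does not become common knowledge unless it already was:
\[ \langle\cp^*\rangle Cp_a\to Cp_a. \]
This is a form of the coordinated attack argument \cite{HM}. It involves both iteration and common knowledge. We derive it in Ex.~\ref{ex.derive}.
\end{example}

Iteration is usually costly in epistemic logic. Iterated public announcements are undecidable \cite{MM}, and the logic of time and common knowledge under perfect recall has no recursive axiomatization \cite{HV}. For iterated protocols, including communication patterns, Goubault et al.\ \cite{GHKLR} propose a temporal epistemic logic with sound axioms, for which they do not claim completeness.

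We extend the completeness theorem of \cite{CPL} to unboundedly many rounds. Our language has distributed knowledge, common distributed knowledge, pattern modalities, and least fixpoints whose variables do not occur free below epistemic modalities. The set of agents is finite and fixed, and every agent has a local variable. We obtain the following results.
\begin{itemize}
\item The logic has a sound and complete finitary axiomatization and the finite model property, on epistemic models (Th.~\ref{th.complete}) and on pure simplicial models (Th.~\ref{th.simp}).
\item Satisfiability and model checking are decidable. They are elementary for at most two agents and \Tower-complete for three or more (Th.~\ref{th.complexity}). With five agents, it is already \Tower-complete to decide whether a formula of basic epistemic logic can ever become true in one fixed system, consisting of eight initial states and one pattern.
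\item For three or more agents the restriction on fixpoint variables cannot be dropped, as no recursive axiomatization then exists (Th.~\ref{th.nonre}).
\end{itemize}

Sect.~\ref{sec.struct} introduces the structures and Sect.~\ref{sec.logic} the logic and its axiomatization. Sect.~\ref{sec.complexity} is on complexity, and Sect.~\ref{sec.simp} carries the results over to simplicial complexes. Sect.~\ref{sec.concl} lists open questions.

\section{Structures}\label{sec.struct}

We fix a finite nonempty set $A$ of agents and a countable set $P$ of variables, partitioned into nonempty sets $P_a$ of \emph{local variables} $p_a$ of agent $a$. A \emph{group} $B$ is a nonempty subset of $A$, and a \emph{family} $\BB$ is a nonempty set of groups. Given equivalence relations $(\sim_a)_{a\in A}$ on any set, we write $\sim_B$ for $\bigcap_{a\in B}{\sim_a}$ and $\sim^\BB$ for the transitive closure of $\bigcup_{B\in\BB}{\sim_B}$. The first two definitions are from \cite{CPL}.

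\begin{definition}[Epistemic model]
An \emph{epistemic model} $M=(W,\sim,L)$ consists of a set $W$ of states, equivalence relations $\sim_a$ on $W$, and a valuation $L:W\to\mathcal P(P)$ that is \emph{local}: $w\sim_a v$ implies $L(w)\cap P_a=L(v)\cap P_a$.
\end{definition}

\begin{definition}[Communication pattern, update]
A \emph{communication graph} is a reflexive relation $R$ on $A$. If $(b,a)\in R$ we say that $a$ \emph{hears} $b$. We put $Ra=\{b\mid(b,a)\in R\}$ and $RB=\bigcup_{a\in B}Ra$. A \emph{communication pattern} $\cp$ is a nonempty set of communication graphs. The model $M\odot\cp$ has domain $W\times\cp$, gives $(w,R)$ the valuation of $w$, and has
\[ (w,R)\sim_a(w',R')\quad\text{iff}\quad Ra=R'a\text{ and }w\sim_{Ra}w'. \]
\end{definition}

We write $I$ for the identity graph and $R^{ab}$ for $I\cup\{(a,b)\}$.

\begin{definition}[Run, history]
Let $\sigma=\cp_1\cdots\cp_n$ be a sequence of patterns, with $n\ge0$. Its indices are called \emph{rounds}. A \emph{run} of $\sigma$ is a sequence $h=R_1\cdots R_n$ with $R_t\in\cp_t$, and the pair $(\sigma,h)$ is a \emph{history}. We put $hB=R_1(R_2(\cdots(R_nB)))$ and $ha=h\{a\}$. The states of $M\odot\sigma:=M\odot\cp_1\odot\dots\odot\cp_n$ are written $(w,h)$. The relations $\sim_a$ between runs of $\sigma$ are those of $M\odot\sigma$ for a one-state model $M$.
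\end{definition}

Thus $b\in ha$ iff a chain of messages in increasing rounds, possibly empty, leads from $b$ to $a$. For single graphs, $R\sim_aR'$ iff $Ra=R'a$. For runs $h=R_1\cdots R_n$ and $h'=R'_1\cdots R'_n$ of $\sigma$, unfolding the definition gives
\begin{equation}\label{eq.runs}
h\sim_ah'\quad\text{iff}\quad R_tb=R'_tb\ \text{ for all rounds } t \text{ and all } b\in R_{t+1}\cdots R_n\{a\}.
\end{equation}

\begin{proposition}\label{prop.product}
Let $\BB^{\sigma,h}=\{gB\mid B\in\BB,\ g\text{ a run of }\sigma,\ g\sim^\BB h\}$. In $M\odot\sigma$:
\begin{enumerate}
\item $(w,h)\sim_B(w',h')$ iff $h\sim_Bh'$ and $w\sim_{hB}w'$;
\item $(w,h)\sim^\BB(w',h')$ iff $h\sim^\BB h'$ and $w\sim^{\BB^{\sigma,h}}w'$.
\end{enumerate}
\end{proposition}

\begin{proof}
In any update, $(v,R)\sim_B(v',R')$ iff $R\sim_BR'$ and $v\sim_{RB}v'$. The first item follows by induction on the length of $\sigma$.

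For the second item, left to right, apply the first item to each step of a path. Conversely, the first item shows that $g\sim^\BB g'$ implies $(v,g)\sim^\BB(v,g')$ for every $v$. So a step $v\sim_{gB}v'$ with $B\in\BB$ and $g\sim^\BB h$ lifts to
\[ (v,h)\sim^\BB(v,g)\sim_B(v',g)\sim^\BB(v',h). \]
Hence $(w,h)\sim^\BB(w',h)\sim^\BB(w',h')$.
\end{proof}

This proposition is a special case of \cite[Prop.~4.1]{Shi}. Its second item depends on patterns having no preconditions: every run is possible in every state.

\section{Language, semantics, and axiomatization}\label{sec.logic}

\subsection{Language and semantics}

\begin{definition}[Language]
The language $\lang^+$ is given by
\[ \phi::=p_a\mid x\mid\neg\phi\mid\phi\wedge\phi\mid D_B\phi\mid C_\BB\phi\mid[\cp,R]\phi\mid\mu x.\phi \]
where $R\in\cp$, $x$ is a fixpoint variable, and in $\mu x.\phi$ the variable $x$ is \emph{positive} in $\phi$: its free occurrences lie below an even number of negations. A \emph{sentence} has no free fixpoint variables. The language $\lang^\mu$ consists of the formulas in which $D_B$ and $C_\BB$ are applied to sentences only. A sentence is \emph{static} if it contains neither pattern modalities nor fixpoints. The \emph{depth} of a formula is the maximal nesting of the operators $D_B$ and $C_\BB$.
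\end{definition}

Except in Sect.~\ref{sec.nonre}, all formulas are in $\lang^\mu$. We write $K_a$ for $D_{\{a\}}$, and $\bot$ for $p\wedge\neg p$ with a fixed $p\in P$. The operator $C_\BB$ is common distributed knowledge. If $\BB$ consists of singletons it is ordinary common knowledge. The language of \cite{CPL}, with nonempty groups, is the fragment without $C_\BB$ and fixpoints.

\begin{definition}[Semantics]\label{def.sem}
Let $M^\omega$ be the disjoint union of the models $M\odot\sigma$ for all sequences $\sigma$, with states written $(w,\sigma,h)$. Let $\eta$ assign a set of such states to each fixpoint variable. Variables $p_a$ and Boolean connectives are interpreted as usual, and
\[\begin{array}{lcl}
\sem{x}_\eta&=&\eta(x)\\
\sem{D_B\phi}_\eta&=&\{s\mid s'\in\sem\phi_\eta\text{ for all }s'\sim_Bs\}\\
\sem{C_\BB\phi}_\eta&=&\{s\mid s'\in\sem\phi_\eta\text{ for all }s'\sim^\BB s\}\\
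\sem{[\cp,R]\phi}_\eta&=&\{(w,\sigma,h)\mid(w,\sigma\cp,hR)\in\sem\phi_\eta\}\\
\sem{\mu x.\phi}_\eta&=&\text{the least fixpoint of }Z\mapsto\sem\phi_{\eta[x\mapsto Z]}.
\end{array}\]
For a sentence $\phi$ we write $M,w\models\phi$ if $(w,\epsilon,\epsilon)\in\sem\phi$, where $\epsilon$ is the empty sequence. The sentence is \emph{valid} if this holds for all $M$ and $w$.
\end{definition}

The states whose sequence begins with $\sigma$ form a copy of $(M\odot\sigma)^\omega$ that no modality leaves. Therefore $(w,\sigma,h)\in\sem\phi$ iff $M\odot\sigma,(w,h)\models\phi$. In particular, $[\cp,R]$ has the same meaning as in \cite{CPL}, and a valid sentence holds everywhere in $M^\omega$.

\begin{example}[Iteration]
For a set $\Pi$ of patterns, the sentence
\[ \langle\Pi^*\rangle\phi:=\mu x.\Big(\phi\vee\bigvee_{\cp\in\Pi}\bigvee_{R\in\cp}[\cp,R]x\Big) \]
says that $\phi$ holds after some history over $\Pi$. We write $\langle\cp^*\rangle$ if $\Pi=\{\cp\}$. The sentence $\mu x.(\phi\vee\bigwedge_{R\in\cp}[\cp,R]x)$ says that $\phi$ holds at some point of every infinite execution of $\cp$. More generally, the usual translation of propositional dynamic logic into the $\mu$-calculus \cite{Kozen} expresses all regular programs over pairs $(\cp,R)$ and tests. The results are sentences, so that knowledge operators may again be applied to them.
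\end{example}

\subsection{Axiomatization}

The axiomatization is in Table~\ref{table}. Derivations are finite sequences of sentences, and $\vdash\phi$ means that $\phi$ is derivable. The principles for $D_B$, axiom $\mathbf L$, and $\mathbf C^1$--$\mathbf C^4$ are those of \cite{CPL}. Axiom $\mathbf C^5$ is an instance of the reduction law of \cite{Shi}, and $\mathbf{Fix}^\mu$ and $\mathbf{Ind}^\mu$ are as in \cite{Kozen}.

\begin{table}[ht]
\[\begin{array}{ll}
\mathbf P&\text{propositional tautologies}\\
\mathbf L&K_ap_a\vee K_a\neg p_a\\
\mathbf{S5}&\text{the axioms }\mathbf K,\mathbf T,\mathbf 4,\mathbf 5\text{ for each }D_B\\
\mathbf W&D_B\phi\to D_{B'}\phi\quad\text{for }B\subseteq B'\\
\mathbf{Fix}^C&C_\BB\phi\to\phi\wedge\bigwedge_{B\in\BB}D_BC_\BB\phi\\
\mathbf C^1&[\cp,R]p_a\eq p_a\\
\mathbf C^2&[\cp,R]\neg\phi\eq\neg[\cp,R]\phi\\
\mathbf C^3&[\cp,R](\phi\wedge\psi)\eq([\cp,R]\phi\wedge[\cp,R]\psi)\\
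\mathbf C^4&[\cp,R]D_B\phi\eq\bigwedge_{R'\sim_BR}D_{RB}[\cp,R']\phi\\
\mathbf C^5&[\cp,R]C_\BB\phi\eq\bigwedge_{R'\sim^\BB R}C_{\BB^{\cp,R}}[\cp,R']\phi\\
\mathbf{Fix}^\mu&\chi[x/\mu x.\chi]\to\mu x.\chi\\[6pt]
\mathbf{MP}&\text{from }\phi\text{ and }\phi\to\psi\text{ infer }\psi\\
\mathbf N^D&\text{from }\phi\text{ infer }D_B\phi\\
\mathbf{Ind}^C&\text{from }\psi\to\phi\wedge\bigwedge_{B\in\BB}D_B\psi\text{ infer }\psi\to C_\BB\phi\\
\mathbf{Mon}&\text{from }\phi\to\psi\text{ infer }\chi[x/\phi]\to\chi[x/\psi]\\
\mathbf{Ind}^\mu&\text{from }\chi[x/\phi]\to\phi\text{ infer }(\mu x.\chi)\to\phi
\end{array}\]
\caption{The axiomatization. Here $\phi$, $\psi$ and $\mu x.\chi$ are sentences of $\lang^\mu$. In $\mathbf C^4$ and $\mathbf C^5$ the relations are those on the set $\cp$.}\label{table}
\end{table}

Provably equivalent sentences can be exchanged below $D_B$ by $\mathbf K$ and $\mathbf N^D$, below $C_\BB$ by $\mathbf{Fix}^C$ and $\mathbf{Ind}^C$, and below $[\cp,R]$ by $\mathbf{Mon}$.

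\begin{example}\label{ex.derive}
In Ex.~\ref{ex.intro}, $C$ is $C_\BB$ for $\BB=\{\{a\},\{b\}\}$. As $I\sim_aR^{ab}$, for both $R\in\cp$ the family $\BB^{\cp,R}$ is $\BB'=\BB\cup\{\{a,b\}\}$. By $\mathbf C^5$ and $\mathbf C^1$ we get $\vdash[\cp,R]Cp_a\to C_{\BB'}p_a$. By $\mathbf{Fix}^C$ and $\mathbf{Ind}^C$ we get $\vdash C_{\BB'}p_a\to Cp_a$. Now $\mathbf{Ind}^\mu$ yields $\vdash\langle\cp^*\rangle Cp_a\to Cp_a$.
\end{example}

\begin{proposition}[Soundness]\label{prop.sound}
Every derivable sentence is valid.
\end{proposition}

\begin{proof}
The principles for $D_B$ and $C_\BB$ are standard, $\mathbf L$ expresses locality, and $\mathbf C^1$--$\mathbf C^3$ are immediate. Axioms $\mathbf C^4$ and $\mathbf C^5$ restate Prop.~\ref{prop.product} for one round. A valid premiss holds everywhere in $M^\omega$. So $\mathbf{Mon}$ is sound because $Z\mapsto\sem\chi_{x\mapsto Z}$ is monotone, and $\mathbf{Fix}^\mu$ and $\mathbf{Ind}^\mu$ are sound because $\sem{\mu x.\chi}$ is the least prefixpoint of this map.
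\end{proof}

We next deal with static sentences. Completeness for common distributed knowledge goes back to \cite{BS}. We give a proof because we need models that are local and small. It combines the usual pseudo-model construction with a finite form of the copying method for intersection modalities \cite{PT}.

\begin{proposition}\label{prop.static}
Every consistent static sentence $\phi$ is true in a model with $2^{O(|\phi|)}$ states.
\end{proposition}

\begin{proof}
Let $\Phi$ consist of the subformulas of $\phi$, together with $D_BC_\BB\psi$ for each subformula $C_\BB\psi$ and $B\in\BB$. For $s\subseteq\Phi$, let $\hat s$ be the conjunction of the members of $s$ and the negations of the members of $\Phi\setminus s$. Let $S$ be the set of all $s$ for which $\hat s$ is consistent. Some $s\in S$ contains $\phi$.

Let $\Phi_B$ consist of the $p_a\in\Phi$ with $a\in B$ and the $D_{B'}\psi\in\Phi$ with $B'\subseteq B$. For $s,t\in S$ put $s\approx_Bt$ iff $s\cap\Phi_B=t\cap\Phi_B$, and let $\approx^\BB$ be the transitive closure of $\bigcup_{B\in\BB}{\approx_B}$. If $\psi$ is a member of $\Phi_B$ or the negation of one, then $\vdash\psi\to D_B\psi$ by $\mathbf L$, $\mathbf{S5}$ and $\mathbf W$. Hence
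\begin{equation}\label{eq.atoms}
\vdash\hat s\to D_B\bigvee_{t\approx_Bs}\hat t.
\end{equation}
For members of $\Phi$ we obtain:
\begin{itemize}
\item[(i)] $D_B\psi\in s$ iff $\psi\in t$ for all $t\approx_Bs$;
\item[(ii)] $C_\BB\psi\in s$ iff $\psi\in t$ for all $t\approx^\BB s$.
\end{itemize}
In (i), use $\mathbf T$ from left to right and \eqref{eq.atoms} from right to left. In (ii), from left to right, $\mathbf{Fix}^C$ and (i) propagate $C_\BB\psi$ and $\psi$ along paths. From right to left, apply $\mathbf{Ind}^C$ to $\bigvee_{t\approx^\BB s}\hat t$, using \eqref{eq.atoms} for the premiss.

The relation $\approx_B$ need not be the intersection of the relations of the members of $B$. We therefore split the name of each $\approx_B$-class into additive shares, one for each member. Let $m=|S|$, and choose maps $c_B:S\to\mathbb Z_m$ such that $c_B(s)=c_B(t)$ iff $s\approx_Bt$. A state of $M$ is a pair $(s,f)$, where $s\in S$ and $f$ assigns an element of $\mathbb Z_m$ to each pair $(B,a)$ with $a\in B$, such that
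\[ \sum_{a\in B}f(B,a)=c_B(s)\quad\text{for every group }B. \]
Every $s\in S$ occurs in a state. Put $L(s,f)=s\cap P$, and $(s,f)\sim_a(t,g)$ iff $f(B,a)=g(B,a)$ for all $B\ni a$.

If $(s,f)\sim_B(t,g)$, then $c_B(s)=c_B(t)$ and so $s\approx_Bt$. In particular $M$ is local. Conversely, let $(s,f)$ be a state and $s\approx_Bt$. For $B'\subseteq B$ we have $c_{B'}(s)=c_{B'}(t)$. For each $B'\not\subseteq B$, change the share $f(B',a)$ of one agent $a\in B'\setminus B$ so that the sum becomes $c_{B'}(t)$. This gives a state $(t,g)\sim_B(s,f)$.

So steps, and therefore paths, project from $M$ to $S$ and lift from $S$ to $M$. By (i), (ii) and induction on $\psi\in\Phi$, we get $M,(s,f)\models\psi$ iff $\psi\in s$. There are at most $m^{1+|A|2^{|A|}}$ states.
\end{proof}

Let $Q\subseteq P$ be finite and contain the variable used in $\bot$. A \emph{$(Q,d)$-formula} has its propositional variables in $Q$ and depth at most $d$. Substituting $(Q,d)$-sentences for the free variables of a $(Q,d)$-formula gives a $(Q,d)$-sentence. This is where the restriction to $\lang^\mu$ is used.

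By propositional reasoning and induction on $d$, there are at most $F(Q,d)$ static $(Q,d)$-sentences up to provable equivalence, where
\[ F(Q,0)=2^{2^{|Q|}},\qquad F(Q,d+1)=2^{2^{|Q|+\ell F(Q,d)}} \]
and $\ell$ is the number of operators $D_B$ and $C_\BB$. The \emph{approximants} of $\mu x.\chi$ are $\chi^0=\bot$ and $\chi^{i+1}=\chi[x/\chi^i]$. We call $N$ a \emph{closure bound} for $(Q,d)$ if every $(Q,d)$-sentence $\mu x.\chi$ is equivalent to $\chi^N$.

\begin{proposition}[Elimination]\label{prop.elim}
Every $(Q,d)$-sentence is provably equivalent to a static $(Q,d)$-sentence. Moreover, $F(Q,d)$ is a closure bound for $(Q,d)$.
\end{proposition}

\begin{proof}
We show, by induction on a formula $\psi$ and for all $d$: if $\psi$ is a $(Q,d)$-formula and static $(Q,d)$-sentences are substituted for its free variables, the result is provably equivalent to a static $(Q,d)$-sentence.

Variables of both kinds and Boolean connectives are immediate. In the cases $D_B\psi'$ and $C_\BB\psi'$, the formula $\psi'$ is a $(Q,d-1)$-sentence, and we replace it by a static one.

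{\bf Case update.} By induction we may assume that $[\cp,R]$ stands in front of a static $(Q,d)$-sentence. An induction on that sentence removes the modality by means of $\mathbf C^1$--$\mathbf C^5$. In each of these axioms the two sides have the same depth and the same variables.

{\bf Case fixpoint.} Let $\psi=\mu x.\psi'$, and let $\mu x.\chi$ be the result of the substitution. Put $\theta_0=\bot$. Given $\theta_i$, the induction hypothesis for $\psi'$ supplies a static $(Q,d)$-sentence $\theta_{i+1}$ with $\vdash\theta_{i+1}\eq\chi[x/\theta_i]$. Induction on $i$, using $\mathbf{Mon}$ and $\mathbf{Fix}^\mu$, gives
\[ \vdash\theta_i\eq\chi^i,\qquad\vdash\theta_i\to\theta_{i+1},\qquad\vdash\theta_i\to\mu x.\chi. \]
Let $N=F(Q,d)$. Two of $\theta_0,\dots,\theta_N$ are provably equivalent. As these sentences form a chain, $\vdash\theta_{i+1}\to\theta_i$ for some $i<N$, that is, $\vdash\chi[x/\theta_i]\to\theta_i$. By $\mathbf{Ind}^\mu$ we get $\vdash(\mu x.\chi)\to\theta_i$. Hence $\mu x.\chi$ is provably equivalent to $\theta_N$ and to $\chi^N$. By soundness this also proves the second claim.
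\end{proof}

\begin{theorem}\label{th.complete}
A sentence of $\lang^\mu$ is valid iff it is derivable in the system of Table~\ref{table}. Every satisfiable sentence of $\lang^\mu$ is true in a finite epistemic model.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. Let $\phi$ be consistent. By Prop.~\ref{prop.elim} it is provably equivalent to a static sentence, which is then consistent and has a finite model by Prop.~\ref{prop.static}. By soundness this is a model of $\phi$. Both claims follow.
\end{proof}

That updates which preserve depth can be iterated within finitely many types is an idea known from epistemic planning with propositional preconditions \cite{YWL}. Axiom $\mathbf C^5$ makes it applicable in the presence of common knowledge. It replaces one operator $C_\BB$ by another from the same finite stock, and does not nest them.

\section{Complexity}\label{sec.complexity}

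\emph{Model checking} is the problem whether $M,w\models\phi$, given a finite model $M$, a state $w$ and a sentence $\phi$. A problem is \emph{elementary} if it is decidable in time bounded by a tower of exponentials of fixed height. It is in \Tower{} if the height may be an elementary function of the input size. Hardness for \Tower{} is under elementary reductions, and \Tower-hard problems are not elementary \cite{Schmitz}.

\subsection{Unfolding fixpoints}

\begin{proposition}\label{prop.unfold}
Given a $(Q,d)$-sentence $\phi$ and a closure bound $N$ for $(Q,d)$, satisfiability and model checking for $\phi$ are decidable in time elementary in $N$ and the input size.
\end{proposition}

\begin{proof}
Let $(\cdot)^\circ$ commute with all constructs except that $(\mu x.\chi)^\circ=(\chi^\circ)^N$. By induction on a $(Q,d)$-formula $\psi$, the formulas $\psi$ and $\psi^\circ$ become equivalent under every substitution of $(Q,d)$-sentences for their free variables. In the fixpoint case one uses the closure bound, and then the induction hypothesis once for each of the $N$ approximants. So $\phi$ is equivalent to $\phi^\circ$, which has no fixpoints and has length at most $(O(|\phi|))^{(N+2)^{|\phi|}}$.

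Now remove the pattern modalities from $\phi^\circ$, innermost first. Each removal multiplies the length by $2^{O(d+1)}$. We obtain an equivalent static sentence in elementary time. It can be evaluated in the given model or, for satisfiability, in all models of the size allowed by Prop.~\ref{prop.static}.
\end{proof}

The bound $F(Q,d)$ counts sentences. We can also obtain a closure bound by counting histories. Write $(\sigma,h)\equiv_d(\tau,g)$ if, for all $M$ and $w$, the states $(w,h)$ of $M\odot\sigma$ and $(w,g)$ of $M\odot\tau$ satisfy the same static sentences of depth at most $d$.

\begin{proposition}\label{prop.index}
If $\equiv_d$ has at most $N$ classes, then $N$ is a closure bound for $(Q,d)$, for every $Q$.
\end{proposition}

\begin{proof}
Let $\mu x.\chi$ be a $(Q,d)$-sentence, and fix $M$ and $w$. The \emph{$w$-section} of a set $Z$ of states of $M^\omega$ is $\{(\sigma,h)\mid(w,\sigma,h)\in Z\}$. Let $Z_i$ be the $w$-section of $\sem{\chi^i}$. These sets increase with $i$, and by Prop.~\ref{prop.elim} each is a union of $\equiv_d$-classes.

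Free variables occur only below Boolean connectives, pattern modalities and fixpoints. By induction on formulas, the $w$-section of $\sem\psi_\eta$ therefore depends only on the $w$-sections of the values of $\eta$. So $Z_i=Z_{i+1}$ implies $Z_{i+1}=Z_{i+2}$, and consequently $Z_N=Z_{N+1}$. As $w$ was arbitrary, $\sem{\chi^N}$ is a fixpoint. Being an approximant, it is the least one.
\end{proof}

\subsection{Two agents}

In this subsection $A=\{a,b\}$. There are four graphs and fifteen patterns. We show that $\equiv_d$ has only doubly exponentially many classes. The \emph{$k$-type} of a history is defined by $\tp_0(\sigma,h)=(ha,hb)$ and
\[ \tp_{k+1}(\sigma,h)=\big(\tp_0(\sigma,h),\ \{\tp_k(\sigma,h')\mid h'\sim_ah\},\ \{\tp_k(\sigma,h')\mid h'\sim_bh\}\big). \]
The $(k+1)$-type determines the $k$-type. Let $N_k$ be the number of $k$-types of all histories, of all lengths.

\begin{proposition}\label{prop.types}
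For two agents and $k\ge1$, $N_k\le2^{2^{O(k^4)}}$.
\end{proposition}

\begin{proof}
We attach to each history a summary that determines its $k$-type, and count the summaries.

{\bf Profiles.} For $\sigma=\cp_1\cdots\cp_n$, let $\sigma_{>t}=\cp_{t+1}\cdots\cp_n$, and let $\nu(\sigma)$ be the number of rounds $t$ with $I\notin\cp_t$. Define
\[ \pi_0(\sigma)=\min(\nu(\sigma),k),\qquad
\pi_{m+1}(\sigma)=\big(\pi_0(\sigma),\{(\cp_t,\pi_m(\sigma_{>t}))\mid1\le t\le n\}\big). \]
By induction, $\pi_{m+1}(\sigma)$ determines $\pi_m(\sigma)$. Let $n_m$ be the largest number of values that $\pi_m$ takes on the suffixes of a single sequence. Both components of $\pi_{m+1}$ can only grow as the suffix gets longer, and the second has at most $15n_m$ elements. So $n_{m+1}\le k+1+15n_m$, and $n_m\le(k+1)16^m$. The total number $q_m$ of values of $\pi_m$ satisfies $q_0=k+1$ and $q_{m+1}\le(k+1)(15q_m+1)^{15n_m}$. Hence there is $q=2^{2^{O(k^4)}}$ with $q_m\le q$ for all $m\le k(k+1)$.

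{\bf Runs in which $a$ hears nothing.} Call a set $J$ of rounds \emph{admissible} for $\sigma$ if $R^{ab}\in\cp_t$ for $t\in J$ and $I\in\cp_t$ for $t\notin J$. These sets correspond to the runs in which $a$ never hears $b$. The \emph{$m$-trace} of $J$ lists the pairs $(\cp_t,\pi_m(\sigma_{>t}))$ for the last $\min(|J|,k)$ elements $t$ of $J$, in order. We claim:
\begin{quote}
$(*)$ If $\pi_{m+k}(\sigma)=\pi_{m+k}(\tau)$ and $\tau$ has an admissible set, then for each admissible set $J$ for $\sigma$ there is one for $\tau$ with the same $m$-trace.
\end{quote}
Let $t_1<\dots<t_r$ be the last $r=\min(|J|,k)$ elements of $J$. By the definition of $\pi$ we can successively choose rounds $u_1<\dots<u_r$ of $\tau$ such that $u_i$ carries the same pattern as $t_i$ and $\pi_{m+k-i}(\sigma_{>t_i})=\pi_{m+k-i}(\tau_{>u_i})$.

Suppose $r<k$. Every round of $\sigma$ whose pattern lacks $I$ is some $t_i$. So $\nu(\sigma)<k$, whence $\nu(\tau)=\nu(\sigma)$. It follows that every round of $\tau$ whose pattern lacks $I$ is some $u_i$, and $\{u_1,\dots,u_r\}$ is admissible. Suppose $r=k$. The same count, applied to $\sigma_{>t_1}$ and $\tau_{>u_1}$, shows that every round after $u_1$ whose pattern lacks $I$ is some $u_i$. Take the $u_i$ together with the elements below $u_1$ of any admissible set for $\tau$. This proves $(*)$.

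{\bf Summaries.} Given a history $(\sigma,h)$ of length $n$, an agent $e$ and $0\le r\le n$, let $t$ be the last round up to and including $r$ in which $e$ hears the other agent, with $t=0$ if there is none. Let $\gamma^0_e(r)$ be a constant, and
\[ \gamma^{j+1}_e(r)=\begin{cases}
\pi_{(j+1)k}(\sigma)&\text{if }t=0,\\
\big(\cp_t,\ \pi_{(j+1)k}(\sigma_{>t}),\ \gamma^j_a(t-1),\ \gamma^j_b(t-1)\big)&\text{if }t>0,
\end{cases}\]
where values of the two kinds count as distinct. By induction, $\gamma^{j+1}_e(r)$ determines $\gamma^j_e(r)$. The \emph{$j$-summary} of the history is $(\gamma^j_a(n),\gamma^j_b(n))$.

We show by induction on $j\le k$ that the $(j+1)$-summary determines the $j$-type. For $j=0$, it records which agents have ever heard the other. Let $1\le j\le k$, let $(\sigma,h)$ and $(\tau,g)$ have the same $(j+1)$-summary, and let $h'\sim_ah$. By symmetry and the induction hypothesis, it suffices to find $g'\sim_ag$ such that $(\sigma,h')$ and $(\tau,g')$ have the same $j$-summary.

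Let $t$ and $u$ be the last rounds in which $a$ hears $b$, in $h$ and in $g$. Either both are $0$, or both are positive and carry the same pattern. In either case $\pi_{jk+k}(\sigma_{>t})=\pi_{jk+k}(\tau_{>u})$. By \eqref{eq.runs}, the runs $\sim_a$-related to $h$ are those that agree with $h$ before $t$, in which $a$ hears $b$ in round $t$ if $t>0$, and that continue according to an admissible set for $\sigma_{>t}$. The same holds for $g$ and $u$. In particular $\tau_{>u}$ has an admissible set. Let $g'$ agree with $g$ before $u$. If $u>0$, let it have in round $u$ the graph that $h'$ has in round $t$. After $u$, by $(*)$, let it follow an admissible set with the same $jk$-trace as the set $J$ followed by $h'$. Then $g'\sim_ag$.

From round $t$ on, $\gamma^j_a$ is constant in $h'$ and equal to its final value in $h$. The same holds for $g'$ and $g$ from round $u$ on, so these constants coincide. Next, $\gamma^j_b(t)$ in $h'$ equals $\gamma^j_b(u)$ in $g'$. Indeed, if $t=0$ or $b$ hears $a$ in round $t$ of $h'$, both equal the constant just mentioned. Otherwise both equal the last component of the common final value of $\gamma^{j+1}_a$. Finally, unfolding the definition of $\gamma^j_b(n)$ in $h'$ goes back through at most $j\le k$ elements of $J$, and reaches round $t$ only if $|J|<j$. So this value is determined by $\gamma^j_a(t)$, $\gamma^j_b(t)$ and the $jk$-trace of $J$. The same computation applies to $g'$, and the $j$-summaries agree.

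{\bf Counting.} For $j\le k$, if $\gamma^j_a$ and $\gamma^j_b$ take at most $V$ values, then $\gamma^{j+1}_e$ takes at most $q+15qV^2\le16qV^2$ values. So there are at most $(16q)^{2^{k+2}}$ different $(k+1)$-summaries.
\end{proof}

\begin{proposition}\label{prop.two}
For two agents, $\equiv_d$ has at most $N_d\,(N_{2d+2}^2+1)$ classes.
\end{proposition}

\begin{proof}
View the runs of $\sigma$ as a graph with edge relation ${\sim_a}\cup{\sim_b}$. Let $\Theta_d(\sigma,h)$ be the set of $d$-types in the connected component of $h$.

We first show by induction on $d$ that histories $(\sigma,h)$ and $(\tau,g)$ with the same $\tp_d$ and the same $\Theta_d$ are $\equiv_d$-related. The truth of a variable depends on $w$ only. With two agents, every epistemic operator is equivalent to $K_a$, $K_b$, $D_A$, or $C_\BB$ with $\BB=\{\{a\},\{b\}\}$. By Prop.~\ref{prop.product}, at $(w,h)$ such an operator quantifies over the product of a set of states of $M$ and a set of runs. The set of states is the same for both histories, as $\tp_d$ determines $ha$ and $hb$, and $\Theta_d$ determines $\BB^{\sigma,h}$. The two sets of runs exhibit the same pairs $(\tp_{d-1},\Theta_{d-1})$. For $K_a$ and $K_b$ this follows from the definition of $\tp_d$, for $C_\BB$ from that of $\Theta_d$, and for $D_A$ from the fact that $\sim_A$ is the identity on runs. The induction hypothesis now applies.

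It remains to count the values of $\Theta_d$. Call a run $h$ \emph{solo} for $e$ if $he=\{e\}$. Any two runs of $\sigma$ that are solo for $e$ are $\sim_e$-related. A run at distance more than $d$ from all solo runs has one particular $d$-type, independent of $\sigma$. Components without solo runs thus contribute a single value. In any other component, each $d$-type occurs within distance $d+1$ of the set of solo runs: if some run is further away, then another is at distance exactly $d+1$, and the two have the same $d$-type. Choose in the component one solo run for each agent that has one. Every $d$-type in the component occurs within distance $d+2$ of a chosen run. So $\Theta_d$ is determined by the $(2d+2)$-types of at most two runs.
\end{proof}

\subsection{Three agents}

For the lower bound we use knowledge operators as quantifiers over positions in a run. This idea is known from model checking under perfect recall \cite{MS}. There the system to be checked may have changing facts and freely chosen observations. Here facts never change and every message discloses the sender's whole past, so that the encoding has to be built from who has heard of whom.

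We use an intermediate logic, interpreted on words $\lambda$ over the \emph{labels} $1,2,3,4$. \emph{Sorted formulas} have four variables $z_1,\dots,z_4$, where $z_i$ ranges over the positions labelled $i$. They are built from atoms $z_i\prec z_j$ ($i\ne j$), for the order of positions, by Boolean connectives and $\exists z_i$. A word is \emph{full} if all four labels occur in it.

\begin{proposition}\label{prop.sorted}
It is \Tower-hard to decide whether a sorted sentence is true in some full word.
\end{proposition}

\begin{proof}
Star-free expressions over $\{0,1\}$ are built from $0,1,\varepsilon,\emptyset$ by union, concatenation and complement. Their equivalence problem is \Tower-complete (\cite{SM}; see \cite[Sect.~3.1]{Schmitz}), and hence so is its complement. We adapt the standard translation of such expressions into first-order logic with three variables.

A \emph{block} is a maximal nonempty factor without the label $4$. For $\{i,j,l\}=\{1,2,3\}$ define
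\[\begin{array}{lcl}
z_i<z_j&:=&\exists z_4(z_i\prec z_4\wedge z_4\prec z_j)\\
z_i\doteq z_j&:=&\neg(z_i<z_j)\wedge\neg(z_j<z_i)\\
\f{succ}(z_i,z_j)&:=&z_i<z_j\wedge\neg\exists z_l(z_i<z_l\wedge z_l<z_j).
\end{array}\]
Let $\f{wf}$ be the conjunction of the sentences $\forall z_i\exists z_j(z_i\doteq z_j)$. In a full word it says that every block contains the labels $1,2,3$. Each of $z_1,z_2,z_3$ can then be placed in every block, and the three formulas define order, equality and successor of blocks.

A block codes the bit $1$ if some label $1$ precedes some label $2$ in it, and the bit $0$ otherwise. The former is expressed by $\f{bit}(z_3):=\exists z_1\exists z_2(z_1\doteq z_3\wedge z_2\doteq z_3\wedge z_1\prec z_2)$, and by $\f{bit}(z_i):=\exists z_3(z_3\doteq z_i\wedge\f{bit}(z_3))$ for $i=1,2$. Every nonempty binary word is coded by a concatenation of factors $1234$ and $2134$.

For an expression $E$, the following formula $E_{ij}$ says that the block of $z_i$ is not after that of $z_j$, and that the bits from the former (inclusive) to the latter (exclusive) form a word of $E$:
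\[\begin{array}{ll}
\emptyset_{ij}:=z_i<z_j\wedge z_j<z_i&(E+F)_{ij}:=E_{ij}\vee F_{ij}\\
\varepsilon_{ij}:=z_i\doteq z_j&(EF)_{ij}:=\exists z_l(E_{il}\wedge F_{lj})\\
1_{ij}:=\f{succ}(z_i,z_j)\wedge\f{bit}(z_i)&(\neg E)_{ij}:=\neg(z_j<z_i)\wedge\neg E_{ij}\\
0_{ij}:=\f{succ}(z_i,z_j)\wedge\neg\f{bit}(z_i).\quad
\end{array}\]
So $E$ and $F$ are inequivalent iff $\f{wf}\wedge\exists z_1\exists z_2\neg(E_{12}\eq F_{12})$ is true in some full word.
\end{proof}

Let $a,b,c$ be distinct agents, and put $B_1=\{a\}$, $B_2=\{b\}$, $B_3=\{a,b\}$, $B_4=\emptyset$. We use the graphs
\[\begin{array}{ll}
G_b=I\cup\{(c,b)\}&H=I\cup\{(c,a),(a,b)\}\\
G_{ab}=I\cup\{(c,a),(c,b)\}\qquad&T_i=G_{ab}\cup(B_i\times\{c\})
\end{array}\]
and the four patterns $\cs_i=\{I,G_b,G_{ab},H,T_i\}$. A word $\lambda=\lambda_1\cdots\lambda_n$ determines the sequence $\sigma_\lambda=\cs_{\lambda_1}\cdots\cs_{\lambda_n}$, whose rounds we identify with the positions of $\lambda$. The graphs $I,G_b,G_{ab}$ will store sets of positions. The graph $H$ serves to count to two, and $T_i$ to read a label.

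\emph{Run formulas} are built from atoms $\hd{e'}{e}$, for $e,e'\in\{a,b,c\}$, by Boolean connectives, $K_a$ and $K_b$. They are evaluated on the runs of a sequence with the relations $\sim_a$ and $\sim_b$, where $\hd{e'}{e}$ is true at $h$ iff $e'\in he$.

\begin{proposition}\label{prop.encode}
From a sorted sentence $\zeta$ one can compute in polynomial time a run formula $\rho_\zeta$ such that, for every word $\lambda$, some run of $\sigma_\lambda$ satisfies $\rho_\zeta$ iff $\lambda$ is full and satisfies $\zeta$.
\end{proposition}

\begin{proof}
{\bf Storing sets.} A run is \emph{plain} if it only uses $I,G_b,G_{ab}$. This is expressed by
\[ \f{plain}:=\neg\hd ab\wedge\neg\hd ac\wedge\neg\hd bc. \]
Plain runs correspond bijectively to pairs $X\subseteq Y$ of sets of rounds, where $a$ hears $c$ in the rounds of $X$ and $b$ hears $c$ in the rounds of $Y$. By \eqref{eq.runs}, two plain runs are $\sim_a$-related iff they have the same $X$, and $\sim_b$-related iff they have the same $Y$. Put $\Diamond_e\rho:=\neg K_e\neg(\f{plain}\wedge\rho)$ and $\Box_e\rho:=\neg\Diamond_e\neg\rho$. Then $\Diamond_a$ replaces $Y$ by an arbitrary superset of $X$, and $\Diamond_b$ replaces $X$ by an arbitrary subset of $Y$.

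{\bf Testing $X$.} Let $h$ be the plain run given by $X\subseteq Y$. By \eqref{eq.runs}, $h'\sim_ah$ iff in $h'$ agent $a$ hears $c$ exactly in the rounds of $X$, and $c$ hears no other agent before the last of these rounds. So the runs $h'\sim_ah$ are exactly those that use
\begin{itemize}
\item $I$ or $G_b$ in each round outside $X$;
\item $G_{ab}$ or $H$ in each round of $X$ other than the last;
\item $G_{ab}$, $H$ or $T_{\lambda_t}$ in round $t=\max X$, if $X\ne\emptyset$.
\end{itemize}

The formula $\f{many}:=K_a\hd cb$ holds at $h$ iff $|X|\ge2$. If $|X|\le1$, the run with $H$ on $X$ and $I$ elsewhere refutes it. If $|X|\ge2$, then in round $\max X$ of any $h'\sim_a h$, agent $b$ either hears $c$, or hears $a$, who has heard $c$ in an earlier round.

For $i\le3$ put
\[ \f{last}_i:=\neg K_a\neg\Big(\neg\hd ab\wedge\bigwedge_{e\in B_i}\hd ec\wedge\bigwedge_{e\in\{a,b\}\setminus B_i}\neg\hd ec\Big). \]
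This holds at $h$ iff $X\ne\emptyset$ and $\max X$ has label $i$. From right to left, a witness is the run with $T_i$ in round $\max X$, with $G_{ab}$ in the other rounds of $X$, and with $I$ elsewhere. From left to right, a witness $h'$ does not use $H$, because of $\neg\hd ab$. In $h'$ agent $c$ hears another agent, so $h'$ uses $T_j$ in round $\max X$, where $j$ is the label of that round. All its other graphs are $I$, $G_b$ or $G_{ab}$. Hence $h'c=B_j\cup\{c\}$, and $j=i$. The formula $\f{last}_4:=\hd ca\wedge\bigwedge_{i\le3}\neg\f{last}_i$ does the same for the label $4$.

{\bf Assignments.} If $\rho$ expresses a property of $X$ on plain runs, then $\Diamond_b\rho$ says that some subset of $Y$ has this property, and $\Box_a\Diamond_b\rho$ says that some subset of $X$ has it. So $\f{in}_i:=\Box_a\Diamond_b\f{last}_i$ says that $X$ contains a position labelled $i$, and
\[ \f{asg}:=\bigwedge_{i\le4}\Big(\Diamond_b\f{in}_i\wedge\neg\Diamond_b\big(\f{many}\wedge\bigwedge_{j\ne i}\neg\f{in}_j\big)\Big) \]
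says that $Y$ contains exactly one position of each label. Such a set $Y$ is an assignment to $z_1,\dots,z_4$, and one exists iff $\lambda$ is full. Let $(\cdot)^\dagger$ commute with Boolean connectives, and put
\[\begin{array}{lcl}
(z_i\prec z_j)^\dagger&:=&\Diamond_b(\f{in}_i\wedge\f{last}_j)\\
(\exists z_i\,\xi)^\dagger&:=&\Diamond_b\big(\bigwedge_{j\ne i}\f{in}_j\wedge\Diamond_a(\f{asg}\wedge\xi^\dagger)\big).
\end{array}\]
By induction on $\xi$, a plain run whose $Y$ is an assignment satisfies $\xi^\dagger$ iff $\lambda$ satisfies $\xi$ under $Y$. For atoms, $z_i$ precedes $z_j$ iff some subset of $Y$ contains $z_i$ and has maximum $z_j$. For the quantifier, the first step picks a subset of $Y$ that retains the three variables other than $z_i$, and the second extends it to an assignment. The assignments so reached are precisely those that agree with $Y$ except possibly on $z_i$. We take $\rho_\zeta:=\f{plain}\wedge\f{asg}\wedge\zeta^\dagger$.
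\end{proof}

Choose local variables $p_a,p_b,p_c$. The \emph{cube} $M_0$ has as its states the eight valuations of these variables, all other variables being false. Each of $a,b,c$ observes just her own variable, and any further agents observe nothing.

\begin{theorem}\label{th.complexity}
Satisfiability and model checking for sentences of $\lang^\mu$ are decidable.
\begin{enumerate}
\item If $|A|\le2$, both problems are elementary.
\item If $|A|\ge3$, both are \Tower-complete. They are hard already for sentences with one star and without the operators $C_\BB$. Model checking is hard already for the model $M_0$ and sentences $\langle\Pi^*\rangle\phi$, where $\Pi$ is a fixed set of four patterns and $\phi$ is static and has individual knowledge operators only.
\item If $|A|\ge5$, these lower bounds hold with a single fixed pattern in place of $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
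{\bf Upper bounds.} The closure bound $F(Q,d)$ is at most a tower of exponentials of height $O(|\phi|)$. So both problems are in \Tower{} by Props.~\ref{prop.elim} and \ref{prop.unfold}. For two agents, Props.~\ref{prop.index}, \ref{prop.types} and \ref{prop.two} give the closure bound $2^{2^{O((d+1)^4)}}$, and Prop.~\ref{prop.unfold} then gives elementary algorithms. For one agent the only pattern is $\{I\}$, so that $\equiv_d$ has one class.

{\bf Lower bounds.} For a run formula $\rho$, let $\rho^\sharp$ result from replacing each atom $\hd{e'}{e}$ by $K_ep_{e'}\vee K_e\neg p_{e'}$. Put
\[ \f{ign}:=\bigwedge_{e\in\{a,b,c\}}\big(\neg D_{A\setminus\{e\}}p_e\wedge\neg D_{A\setminus\{e\}}\neg p_e\big). \]
We claim that if $\rho$ has depth at most $m$ and $M,w\models(K_aK_b)^m\f{ign}$, then for every history $(\sigma,h)$,
\begin{equation}\label{eq.transfer}
M\odot\sigma,(w,h)\models\rho^\sharp\quad\text{iff}\quad h\text{ satisfies }\rho.
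\end{equation}
By Prop.~\ref{prop.product}, $\hd{e'}{e}^\sharp$ holds at $(w,h)$ iff $p_{e'}$ is constant on the $\sim_{he}$-class of $w$. If $e'\in he$ it is constant by locality. Otherwise $he\subseteq A\setminus\{e'\}$, and by $\f{ign}$ it is not. In the case of $K_e$, with $e\in\{a,b\}$, note that $(w',h')\sim_e(w,h)$ implies $h'\sim_eh$ and $w'\sim_ew$, so that $w'$ satisfies $(K_aK_b)^{m-1}\f{ign}$. Conversely, $h'\sim_eh$ implies $(w,h')\sim_e(w,h)$. The claim follows by induction on $\rho$.

Let $\Pi=\{\cs_1,\dots,\cs_4\}$, let $\zeta$ be a sorted sentence, and let $m$ be the depth of $\rho_\zeta$. Since $\f{ign}$ holds everywhere in $M_0$, Prop.~\ref{prop.encode} and \eqref{eq.transfer} show that the following are equivalent, for any state $w$ of $M_0$:
\begin{itemize}
\item $\zeta$ is true in some full word;
\item $M_0,w\models\langle\Pi^*\rangle\rho_\zeta^\sharp$;
\item $(K_aK_b)^m\f{ign}\wedge\langle\Pi^*\rangle\rho_\zeta^\sharp$ is satisfiable.
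\end{itemize}
Hardness now follows from Prop.~\ref{prop.sorted}.

{\bf One pattern.} Take two further agents, and let $E_1,\dots,E_4$ be the four subsets of this pair. They announce the label by being heard or not:
\[ \cs:=\{R\cup(E_i\times\{a,b,c\})\mid1\le i\le4,\ R\in\cs_i\}. \]
A run of $\cs^n$ amounts to a word $\lambda$ of length $n$ together with a run of $\sigma_\lambda$. The new agents hear nobody else, so the atoms keep their truth values. By \eqref{eq.runs}, two runs of $\cs^n$ are $\sim_a$-related iff they have the same word $\lambda$ and their runs of $\sigma_\lambda$ are $\sim_a$-related, and likewise for $b$. So all run formulas keep their truth values, and $\langle\cs^*\rangle$ can replace $\langle\Pi^*\rangle$.
\end{proof}

\subsection{Fixpoints through knowledge}\label{sec.nonre}

The same encoding shows that Th.~\ref{th.complete} does not extend to $\lang^+$.

\begin{theorem}\label{th.nonre}
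If $|A|\ge3$, the set of valid sentences of $\lang^+$ is not recursively enumerable.
\end{theorem}

\begin{proof}
Add least fixpoints to run formulas and to sorted formulas. In a sorted formula, a fixpoint variable denotes a set of assignments in the given word. Let $(\cdot)^\dagger$ and $(\cdot)^\sharp$ leave fixpoint variables unchanged and commute with $\mu x$.

The induction in Prop.~\ref{prop.encode} extends to such formulas, under the hypothesis that a run satisfying $\f{plain}\wedge\f{asg}$ belongs to the value of a fixpoint variable iff its assignment does. Indeed, $\xi^\dagger$ consults fixpoint variables only at such runs, and in the case of $\mu x$ the hypothesis passes from each approximant to the next. Let $C$ be common knowledge of $a$ and $b$, and suppose $M,w\models C\f{ign}$. The proof of \eqref{eq.transfer} shows that $(w',h)\mapsto h$, for $w'$ reachable from $w$ by $\sim_a$ and $\sim_b$, is a bisimulation for these two relations that matches each atom with its translation. Fixpoint formulas are invariant under bisimulation. Hence a sorted sentence $\zeta$ with fixpoints is true in some full word iff $C\f{ign}\wedge\langle\Pi^*\rangle\rho_\zeta^\sharp$ is satisfiable.

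Now take a two-counter machine. In a full word satisfying $\f{wf}$, let counter $i\in\{1,2\}$ be the number of blocks before that of $z_i$, and put $\f{zero}_i:=\neg\exists z_3(z_3<z_i)$. For each instruction $r$ we take a variable $x_r$ and an equation. For a halting instruction it is $x_r=\top$. For ``increment $i$ and go to $r'$'' it is
\[ x_r=\exists z_3\big(\f{succ}(z_i,z_3)\wedge\exists z_i(z_i\doteq z_3\wedge x_{r'})\big), \]
and for ``if $i$ is zero go to $r'$, else decrement it and go to $r''$'' it is
\[ x_r=(\f{zero}_i\wedge x_{r'})\vee\exists z_3\big(\f{succ}(z_3,z_i)\wedge\exists z_i(z_i\doteq z_3\wedge x_{r''})\big). \]
In the least solution, $x_r$ holds of an assignment iff the machine, started at $r$ with these counter values, halts while keeping both counters below the number of blocks. By Beki\'c's principle \cite{AN}, one can compute a formula $\xi$ with nested least fixpoints that defines the component of the initial instruction. So the machine halts from zero counters iff
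\[ \f{wf}\wedge\exists z_1\exists z_2(\f{zero}_1\wedge\f{zero}_2\wedge\xi) \]
is true in some full word. Thus non-halting reduces to validity in $\lang^+$, and the set of non-halting two-counter machines is not recursively enumerable \cite{Minsky}.
\end{proof}

\section{Simplicial complexes and iterated patterns}\label{sec.simp}

We recall the topological setting of \cite{CPL,GLR}.

\begin{definition}[Simplicial model, update]
A \emph{(pure) simplicial model} $\CC$ is a simplicial complex whose vertices are coloured with agents, such that every facet has exactly one vertex of each colour, and where each vertex of colour $a$ carries a subset of $P_a$. For a facet $X$, let $X|_B$ be its face with colours $B$. The update $\CC\oslash\cp$ has a facet $X_R$ for each facet $X$ and each $R\in\cp$. The $a$-coloured vertex of $X_R$ is $(v,X|_{Ra})$, where $v$ is the $a$-coloured vertex of $X$, and it carries the same variables as $v$.
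\end{definition}

Formulas are interpreted as in Def.~\ref{def.sem}, on the facets of all iterated updates of $\CC$. A variable is true in a facet if one of its vertices carries it, $X\sim_BY$ means $X|_B=Y|_B$, and $[\cp,R]$ leads from $X$ to $X_R$. So $C_\BB$ quantifies over the facets that can be reached by crossing faces whose colour sets are in $\BB$.

\begin{theorem}\label{th.simp}
The same sentences of $\lang^\mu$ are valid on simplicial models and on epistemic models. Ths.~\ref{th.complete} and \ref{th.complexity} also hold for simplicial models.
\end{theorem}

\begin{proof}
We use the translations of \cite{GLR,CPL}. Let $\kappa(\CC)$ be the epistemic model formed by the facets of $\CC$, with the relations and valuation just described. The facet $X_R$ determines $X$ and $R$. Facets $X_R$ and $Y_{R'}$ share their $a$-vertex iff $Ra=R'a$ and $X|_{Ra}=Y|_{Ra}$. So $(X,R)\mapsto X_R$ is an isomorphism from $\kappa(\CC)\odot\cp$ to $\kappa(\CC\oslash\cp)$. Iterating it identifies $\kappa(\CC)^\omega$ with the structure on which the simplicial semantics is defined. Hence $\CC,X\models\phi$ iff $\kappa(\CC),X\models\phi$.

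Conversely, given $M$, let $\CC_M$ have the facets $X_w=\{([w]_a,a)\mid a\in A\}$. Here $[w]_a$ is the $\sim_a$-class of $w$, and $([w]_a,a)$ has colour $a$ and carries $L(w)\cap P_a$. The map $w\mapsto X_w$ onto $\kappa(\CC_M)$ preserves valuations, and $w\sim_Bv$ iff $X_w\sim_BX_v$. It therefore preserves the truth values of static sentences, and by Prop.~\ref{prop.elim} those of all sentences. Both translations take finite models to finite models, in polynomial time. All claims follow.
\end{proof}

\section{Conclusion and further research}\label{sec.concl}

\paragraph*{Conclusion} Communication pattern logic remains axiomatizable and decidable when common distributed knowledge and fixpoints over rounds are added, as long as fixpoint variables do not occur free below knowledge. The resulting logic is elementary exactly when there are at most two agents.

\paragraph*{Particular patterns} Our lower bound uses four patterns and three agents, or one pattern and five agents. We leave open whether one pattern suffices for three or four agents, and what the complexity is for the immediate snapshot pattern. For two agents we have shown an elementary bound, but we have not determined the exact complexity class.

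\paragraph*{Other protocols} The logic of \cite{GHKLR} is interpreted over a wider class of protocols and has different temporal operators, so Th.~\ref{th.complete} does not settle its completeness. Non-oblivious systems, in which the available graphs depend on the current state, are also not covered, since Prop.~\ref{prop.product} requires every run to be possible in every state.

\end{document}
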